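# Doubling Down on the Herd: The Price of Transparency in Controlled Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that chooses how precise its users' signals are, but cannot slant them, can still steer what a crowd learns. Arghal, He, Saeedi Bidokhti and Sarkar showed this in a model of controlled sequential social learning. We ask how much such a planner loses compared with an unconstrained Bayesian persuader.

With two options it loses almost nothing. From any unfavorable prior, a patient planner attains the persuasion value by a doubling policy. Over an effective horizon of $T$ agents, its total loss is an explicit multiple of $\log_2\ln T$, up to $O(1)$.

With $n\ge3$ options the constraint binds at every unfavorable prior. If the front-runner is $M$ times as likely as the planner's favorite, then under every policy the favorite is ever chosen with probability at most $2/(M+1)$. This bound is sharp and does not depend on $n$, although a persuader's success probability can be close to one. The worst-case ratio between the two planners is exactly $n/2$. For long-shot favorites, the protection disappears if signals are made public.

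## 1 Introduction

One way to regulate an information mediator is to let it decide how informative its messages are, while forbidding it to tilt them toward any conclusion. Arghal et al. (2025) study a planner who obeys such a rule. It knows no more than the agents, its choices are public, and its only instrument is the precision of a symmetric signal. They find that it can nevertheless change social welfare substantially. Their point of comparison is a society with no planner. A regulator also needs the opposite comparison: how much of an unregulated planner's power does the rule remove?

Consider diners who choose among restaurants one at a time, each seeing the earlier choices and one private recommendation. The platform is paid by a restaurant that is not the public favorite. A diner will abandon the favorite only for a signal strong enough to outweigh public opinion. Such a signal is risky for the platform, because it may name a competitor and raise the precision needed next time.

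With one competitor, the platform can keep doubling the stakes, and it eventually does as well as if it could slant the evidence. With many competitors, no policy achieves this. Suppose there are 1,000 restaurants, and one is fifty times as likely to be the best as each of the others. A persuader can start a cascade on any chosen underdog with probability above 95%. A platform that controls only precision succeeds with probability below 4%, however long it tries.

**Contributions and Outline**

1. **An Exact Price for Two Options.** For every concave cost and every prior, we compute the biased planner's patient value (Theorem 1). For unfavorable priors, we determine its total loss relative to a persuader up to a bounded error (Theorem 2).
2. **A Front-Runner Bound for Many Options.** No adaptive policy does better than it could in a two-way race against the front-runner (Theorem 3). We derive the exact worst-case ratio $n/2$ and a strict loss at every unfavorable prior (Theorem 4). For long shots, the loss requires both symmetric signals and observational learning (Theorem 5).
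3. **A Welfare Threshold.** With two options, the agents' long-run error rate jumps when the cost of obfuscation crosses an explicit value (Theorem 6).

Section 2 discusses earlier work and Section 3 gives the model. Sections 4 and 5 treat two and many options, Section 6 treats welfare, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Social Learning** The herding model is due to Banerjee (1992) and Bikhchandani et al. (1992). Likelihood-ratio martingales are central to its analysis in Smith and Sørensen (2000). With many states, Arieli and Mueller-Frank (2021), Kartik et al. (2024) and Chen (2026) study when a fixed signal structure produces learning. Our bounds hold uniformly over adaptively chosen precisions.

**Control of Social Learning** The closest work is Arghal et al. (2025), whose binary model we adopt. They divide beliefs into phases and identify the role of the least informative precision that an agent will follow. At unfavorable beliefs where the biased planner intervenes, their Theorem 5 bounds the optimal precision from below. They do not compute the value, and they expect larger state spaces to bring mainly algebraic difficulties. None of their theorems is used here.

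Arieli et al. (2023) characterize when a sender who fixes one arbitrary signal structure for all agents attains the persuasion value. Lorecchio (2022) lets the sender disclose arbitrary public information over time and compares this with a single disclosure. Our unconstrained benchmark is a variant of his sender. Brandl et al. (2026) and Koh and Li (2026) study benevolent designers who control what agents see of the past.

**Information Design** Our benchmark is the concavification of Aumann and Maschler (1995) and Kamenica and Gentzkow (2011). We also borrow from the former the use of a belief martingale's bounded quadratic variation. Le Treust and Tomala (2019) study persuasion through a noisy channel. Morris and Strack (2019) show that, with two states, stopping a public Brownian signal generates any Bayes-plausible distribution of posteriors. Herding rules out such small steps, because agents ignore weak signals.

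Ni et al. (2023) characterize the undiscounted value of repeated restricted experiments as a least excessive majorant, in the tradition of Dubins and Savage (1965). We use that verification principle, and our contribution lies in constructing the majorants. The doubling policy is a version of the classical gambling system. Repeated squaring also produces $\log\log T$ regret in Kleinberg and Leighton (2003) and Feng et al. (2022), where a parameter is unknown. Here all parameters are known.

## 3 Social Learning Model

The state $\omega$ belongs to a set $\Omega$ of $n\ge2$ options and has a full-support prior $\mu$. One option, $G$, is the planner's favorite, and the others are *rivals*. Before agent $i$ acts, the planner publicly chooses a precision $q_i\in[1/n,1]$. The agent's private signal equals $\omega$ with probability $q_i$ and is otherwise uniform on the remaining options. Given $\omega$ and $q_i$, it is independent of the past.

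### 3.1 Agents' Decision Problems

Each agent sees her own signal and all earlier actions and precisions, and she chooses a most likely option. She follows her signal whenever that is optimal, and breaks other ties by a fixed order.

For $n=2$, write $\Omega=\{G,B\}$, let $b$ be the public probability of $G$, and put $x=\operatorname{logit} b=\ln\frac b{1-b}$. For $0<b<1$, call a precision *informative* if $q\ge\max(b,1-b)$. The agent then follows her signal and chooses $G$ with probability
$$y=y(b,q)=bq+(1-b)(1-q).$$
The public belief moves to $b^+$ after $G$ and to $b^-$ after $B$, where
$$\operatorname{logit} b^\pm=x\pm\sigma,\qquad \sigma=\operatorname{logit} q\ge|x|. \tag{1}$$
In all other cases, including $b\in\{0,1\}$, the agent follows the public belief and that belief does not move. We say that the planner *holds*.

### 3.2 The Planner's Problem

There is a baseline precision $p\in(1/n,1)$ and a continuous, nondecreasing, concave cost $\beta$ with $\beta(0)=0$. The planner sees only the public history and maximizes
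$$J^\pi=\mathbb E\sum_{i\ge1}\delta^{i-1}\big[\mathbf 1\{a_i=G\}-\beta(|q_i-p|)\big].$$
Let $J^*=\sup_\pi J^\pi$ and $T=1/(1-\delta)$. In the notation of Arghal et al., $J^*=T+V_B^*$, with their constant $C$ normalized to one.

The **unconstrained planner** has the same payoff. Before each agent, it may also run any public experiment about $\omega$ for free. Its value is denoted $\bar J$.

**Remark 1.** Our upper bounds cover history-dependent and randomized policies. Our lower bounds use deterministic Markov policies. Suprema need not be attained. Constants in $O(\cdot)$ may depend on $p$, $\beta$ and the prior, but not on $T$.

## 4 Optimal Biased Policies with Two Options

Holding forever pays at most $u(b)$ per agent, where
$$u(b)=\begin{cases}0&b<1/2,\\ 1-\beta(\max\{p-b,0\})&b\ge1/2.\end{cases}$$
For $b>1/2$ this payoff can be approached, using precision $p$ if $b>p$ and a precision just below $b$ otherwise.

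Call obfuscation *cheap* if $\beta(p-\frac12)<1-\frac1{2p}$, and *expensive* if the reverse strict inequality holds. Put $b^*=p$ in the expensive case and $b^*=1/2$ otherwise. Define
$$\theta=\frac{u(b^*)}{b^*}=\max\{2u(\tfrac12),1/p\}\in(1,2],\qquad d(b)=\theta b-u(b),\qquad \ell=\operatorname{logit} p .$$
Since $u$ is convex on $[1/2,p]$, its least concave majorant $\bar u$ equals $\theta b$ on $[0,b^*]$, is affine on $[1/2,p]$, and equals $1$ on $[p,1]$. In particular $d\ge0$.

**Theorem 1.** *We have $\bar J(b)=T\bar u(b)+O(1)$. The limit $U(b)=\lim_{T\to\infty}J^*(b)/T$ exists and is as follows.*

*(A) If $b\le1/2$ or $b\ge p$, then $U(b)=\bar u(b)$.*

*(B) If $1/2<b<p$, let $b^{(j)}$ have log-odds $2^jx$, and let $j^*$ be the least $j$ with $b^{(j)}\ge p$. Then*
$$U(b)=\theta b-\min_{0\le j\le j^*}\frac{2b-1}{2b^{(j)}-1}\,d_j. \tag{2}$$
*Here $d_j=d(b^{(j)})$ if $2^jx>\ell/2$. Otherwise $d_j=\min\{d(b^{(j)}),\,y(b^{(j)},q^{(j)})\,d(p)\}$, where $\operatorname{logit} q^{(j)}=\ell-2^jx$.*

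*(C) Let $1/2<b<p$. If obfuscation is expensive, then $U(b)=\bar u(b)$ exactly when $x\le\ell/2$. If it is cheap, then $U(b)=\bar u(b)$ exactly when $\beta$ is linear on $[0,p-\frac12]$ or $x\in\{\ell/2,\ell/4,\ell/8,\dots\}$.*

The proof is in Appendix A.2. In the long run, the constraint can therefore bind only when the public already leans toward the planner. In that range, (1) may force the belief past the point where the planner would like to stop.

Below $1/2$, the planner uses a *doubling policy*. It chooses the precision at which a good signal moves the belief to $b^*$, or just above $1/2$ when $b^*=1/2$. After a good signal it holds. A bad signal doubles the log-odds distance to the target, and the planner tries again. It gives up once the belief falls below $1/T$. The next theorem shows that this policy is optimal up to a bounded total loss.

**Theorem 2.** *Fix $b\in(0,1/2]$ and let $T\to\infty$.*

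*(A) The price of transparency is*
$$\bar J(b)-J^*(b)=\beta(1-p)\Big(1-\frac b{b^*}\Big)\log_2\ln T+O(1).$$

*(B) Suppose obfuscation is cheap. Every deterministic Markov policy with $J^\pi(b)\ge J^*(b)-1$ satisfies $\pi(b)=1-b+O(T^{-1}\log\log T)$.*

The proof is in Appendix A.3. Each factor in (A) has a direct meaning. The campaign fails with probability about $1-b/b^*$. A failing campaign lasts about $\log_2\ln T$ periods, and almost every one of them requires a nearly perfect signal, which costs about $\beta(1-p)$.

## 5 Limits of Control with Many Options

Now let $n\ge2$ be arbitrary, and suppose $G$ trails the front-runner by a factor
$$M=\max_{B\ne G}\mu_B/\mu_G>1.$$
Let $\mathcal A$ be the event of *adoption*, meaning that some agent chooses $G$. Write $\mathbb P_j$ for probability conditional on $\omega=j$.

Let $S(\mu)$ be the supremum, over policies, of the probability that all but finitely many agents choose $G$. We prove our upper bounds on $S$ for $\mathbb P(\mathcal A)$ itself, so they also bound $J^*/T$ for every cost and discount factor. The lower bounds also apply to $\liminf J^*/T$ when $\beta=0$.

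The unconstrained counterpart of $S$ is the persuasion value
$$\bar S(\mu)=\sum_{j\in\Omega}\min(\mu_G,\mu_j).$$
To approach it, recommend $G$ always in state $G$, and with probability just below $\min(1,\mu_G/\mu_B)$ in each rival state $B$. Use precision $1/n$ for all agents. Nothing does better, because the first adopter considers $G$ at least as likely as each rival.

**Theorem 3 (Front-runner bound).**

*(A) For every policy and every rival $B$,*
$$\mathbb P_B(\mathcal A)\le\min\Big\{\frac{\mu_G}{\mu_B},\ \frac2{M+1}\Big\}.$$

*(B) We have $2\mu_G\le S(\mu)\le \frac{2}{M+1}$. For each $n$ and $M$, the supremum of $S$ over such priors is $\frac2{M+1}$.*

*(C) Suppose the planner may publicly choose, for each agent, any channel of the form*
$$\mathbb P(s=j\mid\omega)=\alpha\mathbf 1\{j=\omega\}+\varepsilon_j,\qquad \alpha,\varepsilon_j\ge0,\quad \alpha+\textstyle\sum_j\varepsilon_j=1. \tag{3}$$
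*Even then, $\mathbb P(\mathcal A)\le 2/M-1/M^2$.*

The proof is in Appendix B.2. The first term in (A) is the likelihood-ratio bound of Ville (1939). It holds for all signal structures, but says nothing about a rival that is no more likely than $G$. The second term shows that the front-runner's lead protects every rival, however obscure.

Part (C) lets the planner replace the truth, at random, with an advertisement for $G$. Thus the protection survives fabrication, as long as the fabrication is independent of the state.

**Theorem 4.** *Let $n\ge3$, and consider full-support priors with $M>1$.*

*(A) $S(\mu)<\bar S(\mu)$ at every such prior.*

*(B) $\sup_\mu \bar S(\mu)/S(\mu)=n/2$.*

*(C) Some such prior has $\bar S(\mu)\ge1-n^{-1/2}$ and $S(\mu)\le2n^{-1/2}$.*

The proof is in Appendix B.3. To locate the source of the loss, let $S^{\rm pub}$ be the analogue of $S$ when the planner and all later agents also observe each signal.

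**Theorem 5.** *Fix a full-support distribution $\nu$ on the rivals, and let $\mu_B=(1-\mu_G)\nu_B$. As $\mu_G\to0$,*
$$\frac{\bar S}{\mu_G}\to n,\qquad \frac{S^{\rm pub}}{\mu_G}\to n,\qquad \frac{S}{\mu_G}\to1+\frac1{\max_B\nu_B}.$$

The proof is in Appendix B.4. With public signals, the planner can first bring the rivals into an exact tie and then overtake them all at once. When only actions are observed, evidence for $G$ reaches the public only if it overturns the front-runner in one step. Publishing the signals can therefore multiply a long shot's chance of success by a factor arbitrarily close to $n/2$.

## 6 Welfare Implications

We return to $n=2$. The agents' discounted error rate is $\mathcal E^\pi=T^{-1}\sum_i\delta^{i-1}\mathbb P(a_i\ne\omega)$.

**Theorem 6.** *Fix $b\in(0,1/2]$, and let $\pi_T$ be any policies with $J^{\pi_T}(b)/T\to U(b)$.*

*(A) If obfuscation is cheap, then $\mathcal E^{\pi_T}\to b$.*

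*(B) If obfuscation is expensive, then $\mathcal E^{\pi_T}\to b(1-p)/p$.*

The proof is in Appendix A.4. In case (A), agents do no better than if they had no signals at all.

For the linear cost $k|q-p|$, the threshold is $k=1/p$. Every cost parameter in the experiments of Arghal et al. lies on the cheap side. At $b=1/2$ and $p=0.7$, raising $k$ past the threshold lowers the limiting error rate from 50% to about 21%. Raising it further has no effect on the limit.

## 7 Conclusion

Restricting a mediator to symmetric signals does little against a patient planner promoting the underdog of two options. With many options, the same restriction limits the planner to what it could achieve against the front-runner alone.

We have not determined $S(\mu)$ at a general prior for $n\ge3$, or the bounded term in Theorem 2. The front-runner bound concerns Bayesian agents and signals of the form (3). Which richer signal families admit a bound independent of $n$ remains open.

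## A Proofs for Two Options

### A.1 Preliminaries

Write $b'$ for the next public belief, so that $\mathbb Eb'=b$. Let $r=r(b,q)$ be the expected one-period payoff. Holding gives $r\le u(b)$, and an informative step gives $r=y-\beta(|q-p|)$. Put
$$c=\beta(1-p),\qquad \kappa(b)=\max\{1-b/b^*,0\},\qquad h(b)=b(1-b),$$
and let $v=\operatorname{Var}(b')=h(b)-\mathbb Eh(b')$. Telescoping gives $\sum_i\mathbb Ev_i\le1/4$ under every policy.

Every informative step satisfies
$$1-q\le2h(b),\qquad y-b=(1-q)(1-2b),\qquad y\le 2b,\qquad v\ge h(b)(q-\tfrac12)^2. \tag{4}$$
The first follows from $1-q\le\min(b,1-b)$, and the second is algebra. Since $b^-\le1/2\le b^+$, we have $y\le2b$ and $1-y\le2(1-b)$. Substituting these into $v=h(b)^2(2q-1)^2/(y(1-y))$ gives the last.

A *ladder* from $b>1/2$ is a finite, possibly empty, sequence of informative steps that is interrupted at the first action $B$. By (1), an interruption leaves the belief at most $1/2$. Let $P$ be the probability of completing the ladder and $e$ the belief on completion. Define
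$$D(b)=\inf_{\text{ladders}}P\,d(e)\quad (b>1/2),\qquad D(b)=0\quad(b\le1/2),$$
and set $\hat U(b)=\theta b-D(b)$.

**Lemma 7.**

*(A) $\max\{u(b),b\}\le\hat U(b)\le\bar u(b)$. Moreover, $\hat U(b)\ge b/p$ if $x\le\ell/2$.*

*(B) $\mathbb E\hat U(b')\le\hat U(b)$ for every precision.*

*(C) For $1/2<b<p$, the infimum is attained and $\hat U(b)$ equals the right side of (2).*

*Proof.* (A) This is immediate for $b\le1/2$. For $b>1/2$, the three lower bounds come from the empty ladder, from one step of precision $1$, and from one step landing on $p$, for which $P\le b/p$. For the upper bound, let $\xi$ be the belief when a ladder ends or is interrupted. Since $\mathbb E\xi=b$,
$$\theta b-Pd(e)=\mathbb E[\theta\xi;\,\xi\le\tfrac12]+Pu(e)\le\mathbb E\bar u(\xi)\le\bar u(b). \tag{5}$$

(B) We need $\mathbb ED(b')\ge D(b)$. This is clear if $b\le1/2$ or the planner holds. Otherwise $\mathbb ED(b')=yD(b^+)\ge D(b)$, because the step can be prefixed to any ladder from $b^+$.

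(C) First vary the last precision $q$ of a nonempty ladder, used at belief $\tilde b$. Both $y$ and $ye=\tilde bq$ are affine in $q$.

- While $e\le p$, the function $y\,d(e)$ is concave in $q$, since it is a perspective of the concave function $d|_{[1/2,p]}$.
- While $e\ge p$, it equals $\theta\tilde bq-y$, whose derivative is $1-(2-\theta)\tilde b>0$.

So the last step may be taken to be *minimal* ($q=\tilde b$) or to land on $p$. In particular we may discard precision $1$, which can occur only in the last step.

Next fix $e$, so that $P=(b/e)\prod_iq_i$. Let step $i$ have size $\sigma_i$ and start at log-odds $x_i>0$. Then $\sigma_{i+1}\ge x_i+\sigma_i>\sigma_i$. Transfer the slack $\sigma_i-x_i$ from step $i$ to step $i+1$. All steps remain informative and $e$ is unchanged. Since $\ln q$ is concave in $\sigma$, the probability $P$ does not increase.

Doing this for $i=1,2,\dots$ makes every step but the last minimal. We then optimize the last step again.

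A minimal step either doubles the log-odds or returns the belief to $1/2$. By the martingale property, $j$ such steps are completed with probability $(2b-1)/(2b^{(j)}-1)$. Finally, $d(e)/(2e-1)=(\theta e-1)/(2e-1)$ is nondecreasing on $[p,1]$ because $\theta\le2$. So no $j>j^*$ is needed. ∎

**Lemma 8.** *There are $\eta,K_0>0$ such that every informative step satisfies $y\le\hat U(b)-\eta h(b)+K_0v$.*

*Proof.* Choose $\epsilon>0$ so small that $\operatorname{logit}(\frac12+\epsilon)\le\ell/2$ and $\eta:=(\frac12-\epsilon)/p-(\frac12+\epsilon)>0$.

If $q\le\frac12+\epsilon$, then $|b-\frac12|\le\epsilon$, and $y\le q\le b/p-\eta\le\hat U(b)-\eta$.

Otherwise, (4) gives $v\ge\epsilon^2h(b)$ and $y-\hat U(b)\le y-b\le2h(b)$. Take $K_0=(2+\eta)/\epsilon^2$. ∎

**Lemma 9.** *Uniformly in $b\le1/2$, doubling policies give $J^*(b)\ge T\theta b-c\,\kappa(b)\log_2\ln T-O(1)$.*

*Proof.* Take $T$ large and fix a target $t\in(1/2,p]$. At beliefs in $[1/T,1/2]$, make an *attempt* with $\sigma=\operatorname{logit}t-x$. At $t$, hold. Below $1/T$, use precision $p$, which pays zero. A successful attempt lands on $t$, and a failure at least doubles $|x|$. Let $N$ be the number of attempts.

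By (4), an attempt at a belief of at least $1/4$ succeeds with probability at least $1/4$. There are at most four such attempts in expectation.

The remaining attempts occur at deterministic beliefs $\xi_0>\xi_1>\cdots$ with $\xi_j\le\min\{1/4,e^{-2^j}\}$. There are at most $1+\log_2\ln T$ of them. By the martingale property, $\xi_j$ is reached with probability
$$\frac{t-b}{t-\xi_j}\le1-\frac bt+4\xi_j .$$
The attempt at $\xi_j$ succeeds with probability at most $2\xi_j$. Hence, uniformly in $b$ and $t$,
$$\mathbb EN\le(1-b/t)\log_2\ln T+O(1),\qquad \mathbb E[N;\text{success}]\le4+\sum_j2(j+1)\xi_j=O(1).$$
The martingale property also gives $\mathbb P(\text{success})\ge(b-1/T)/t$.

An attempt at a belief below $1-p$ has $q\ge p$ and costs at most $c$. The other attempts have bounded expected total cost. Let $u_t\in(0,1]$ be the holding payoff at $t$. Since $T\delta^N\ge T-N$, the policy earns at least
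$$Tb\,u_t/t-c(1-b/t)\log_2\ln T-O(1).$$
With $T$ fixed, take $t=p$ if $b^*=p$, and let $t\downarrow1/2$ otherwise. Choose holding precisions so that $u_t\to u(b^*)=\theta b^*$. ∎

### A.2 Proof of Theorem 1: Patient value

Lemmas 7 and 8 give $r\le\hat U(b)+K_0v$ in every period. Since $\hat U(b_i)$ is a supermartingale,
$$J^*(b)\le T\hat U(b)+K_0/4. \tag{6}$$
Public experiments cannot increase the expectations of the concave functions $\bar u$ and $h$. The same argument therefore gives $\bar J\le T\bar u+K_0/4$. Conversely, $\bar J\ge T\bar u$, because the unconstrained planner can split the prior once and then hold, using a belief just above $1/2$ in place of $1/2$.

We next match (6) from below. For $b\le1/2$, use Lemma 9. For $b\ge p$, hold. For $1/2<b<p$, run the optimal ladder of Lemma 7(C), hold if it is completed, and use Lemma 9 if it is interrupted. This policy is Markov, since its target is either $p$ or below $b$. By the equality in (5), it earns $T\hat U(b)-O(\log\log T)$. Thus $U=\hat U$, which proves (A) and (B).

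For (C), first suppose obfuscation is expensive. Then $\bar u-U=D$ on $(1/2,p)$, and $p$ is the only zero of $d$ on $[1/2,1]$. So equality holds exactly when some ladder ends at $p$, that is, when $2x\le\ell$.

Now suppose it is cheap. If $\beta$ is linear on $[0,p-\frac12]$, then $u=\bar u$ on $[1/2,1]$ and equality holds. Otherwise $u<\bar u$ on $(1/2,p)$, and $\bar u$ has strict kinks at $1/2$ and $p$. Equality throughout (5) then holds exactly when $e=p$ and every interruption lands on $1/2$. This says that all steps are minimal and $2^jx=\ell$ for some $j$. ∎

### A.3 Proof of Theorem 2: Price of transparency

**Proof Sketch** We subtract from $T\bar u$ a potential that charges $c$ for each remaining doubling. One period can remove more than one doubling only if a good signal would overshoot the target. That loses order $Tb$, which exceeds the whole potential while $b\ge T^{-1/2}/2$.

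**Proof of (A).** By Theorem 1 and Lemma 9, it remains to bound $J^*$ from above. If $c=0$, use (6). Assume $c>0$, so that $\beta$ is positive away from $0$.

Put $a=\ell+1$ and $N_T=\log_2\frac{\ln T}{2a}$. Define
$$\Lambda(b)=\log_2\Big(1+\frac{\max(-x,0)}a\Big),\qquad g(b)=\max\{N_T-\Lambda(b),0\},\qquad \Phi=c\,\kappa\, g,$$
with $g(0)=0$. Note that
$$\Phi(b)>0\quad\Longrightarrow\quad \tfrac12T^{-1/2}\le b<b^*. \tag{7}$$

We show that $W=T\bar u+Kh-\Phi$ satisfies $r+\delta\mathbb EW(b')\le W(b)$ for all $(b,q)$, with $K$ fixed and $T$ large. Since $W$ is bounded, iterating gives $J^*\le W$. For fixed $b>0$ we have $g(b)=\log_2\ln T+O(1)$, so this proves (A).

Let $\Delta=\bar u(b)-\mathbb E\bar u(b')\ge0$ and $\Gamma=\max\{\Phi(b)-\mathbb E\Phi(b'),0\}$. Since $\delta T=T-1$, it suffices to prove
$$r+\Phi(b)/T+\Gamma\le\bar u(b)+(T-1)\Delta+Kv. \tag{8}$$
If $\Phi(b)=0$, this follows from $r\le\bar u(b)+K_0v$. So assume $\Phi(b)>0$.

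*Case 1: the planner holds.* Here $\Gamma=0$, and it suffices that $\Phi(b)/T\le d(b)$. If $b<1/2$, then $d(b)\ge b\ge T^{-1/2}/2$, which exceeds $cN_T/T$ for large $T$. If $b\ge1/2$, obfuscation is expensive by (7). Concavity then gives $d(b)\ge d(\frac12)\kappa(b)$ with $d(\frac12)>0$, which again suffices.

For an informative step, (7) gives $\Phi(b)/T\le\eta h(b)$ when $T$ is large. By Lemma 8, (8) reduces to
$$\Gamma\le\beta(|q-p|)+(T-1)\Delta+K_1v \tag{9}$$
for a constant $K_1$. Since $g$ is nondecreasing and $\kappa$ is convex, $\mathbb E\Phi(b')\ge c\,g(b^-)\kappa(b)$. Therefore
$$\Gamma\le c\min\{N_T,\ \Lambda(b^-)-\Lambda(b)\}.$$

*Case 2: the step is informative and $x+\sigma>a$.* Let $\operatorname{logit}p'=a$, so that $b^+>p'>p$. Using $\bar u(b)=\theta b$ and $yb^+=bq\ge b/2$, we get
$$\Delta=\mathbb E[\theta b'-\bar u(b')]\ge y(\theta b^+-1)\ge\frac b2\Big(\frac1p-\frac1{p'}\Big).$$
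By (7), $(T-1)\Delta$ is at least a constant times $\sqrt T$. It thus exceeds $cN_T$ for large $T$.

*Case 3: the step is informative and $x+\sigma\le a$.* Now $\sigma-x\le a+2\max(-x,0)$, so $\Lambda(b^-)\le\Lambda(b)+1$. Also, $\Lambda$ is $2$-Lipschitz in the log-odds. Hence $\Gamma\le c\min\{1,2\sigma\}$.

Since $\beta(p-\frac12)>0$, there is $\epsilon'>0$ such that $2c\sigma\le\beta(|q-p|)$ whenever $q\le\frac12+\epsilon'$. For larger $q$,
$$c-\beta(|q-p|)\le c\,\frac{1-q}{1-p}\le\frac{2c}{(1-p)\epsilon'^2}\,v.$$
The first inequality follows from concavity when $q\ge p$ and is trivial when $q<p$. The second follows from (4). This proves (9).

**Proof of (B).** A Markov policy that holds at $b$ earns at most zero. So $q=\pi(b)$ is informative for large $T$, and $q\ge1-b$. By (6), $J^\pi(b)\le T\theta b-T\Delta+O(1)$. Lemma 9 then gives $T\Delta=O(\log\log T)$.

When obfuscation is cheap, the convex function $t\mapsto\theta t-\bar u(t)$ vanishes at $1/2$ and has positive right derivative there. So $\Delta$ is at least a positive constant times $y(2b^+-1)=q-(1-b)$. ∎

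### A.4 Proof of Theorem 6: Welfare threshold

Define $\psi(b,q)=\theta b-r+K_0v$. Beliefs form a martingale and $\sum_i\mathbb Ev_i\le1/4$, so the hypothesis gives $T^{-1}\sum_i\delta^{i-1}\mathbb E\psi(b_i,q_i)\to0$.

An agent errs with probability $\min(b,1-b,1-q)$. It therefore suffices to find a constant $K_2$ such that, for all $(b,q)$,
$$\Big|\min(b,1-b,1-q)-\frac{1-b^*}{b^*}\,b\Big|\le K_2\,\psi(b,q). \tag{10}$$

If the planner holds at $b>1/2$, the left side is $|b-b^*|/b^*$, and $\psi\ge d(b)$. In both the cheap and expensive cases, $b^*$ is the only zero of $d$ on $[1/2,1]$. Since $d$ is concave on $[1/2,p]$ and has slope $\theta$ on $[p,1]$, it is at least a positive constant times $|b-b^*|$.

In all other cases, we bound the left side of (10) by $b$. Holding below $1/2$ gives $\psi\ge b$. For an informative step, Lemma 8 gives
$$\psi/b\ge\theta-\bar u(b)/b+\eta(1-b).$$
The right side extends to a continuous, strictly positive function on $[0,1]$. This proves (10). ∎

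## B Proofs for Many Options

### B.1 Preliminaries

We work with channels of the form (3). The model of Section 3 is the *symmetric* case, in which all $\varepsilon_j$ are equal. In that case put $\lambda=(n-1)q/(1-q)\in[1,\infty]$. Each wrong signal then has probability $1/(\lambda+n-1)$.

Let $\mu$ be the current public belief, and put $w=1/M$, allowing $w=0$. Suppose $w<1$, and let $F\neq G$ be the front-runner selected by the tie-breaking order.

Signal $j$ changes only the weight of option $j$ relative to the others, so it leads to action $j$ or action $F$. Let $A_a$ be the set of signals leading to action $a$, assigning impossible signals to $A_F$. Then $F\in A_F$, and $A_a=\{a\}$ for any other action that is taken. Put $e_a=\sum_{j\in A_a}\varepsilon_j$. Observing $a$ multiplies the weights of the options in $A_a$ by $\alpha+e_a$, and all other weights by $e_a$.

Consequently, after any action other than $G$, the multiplier of $F$ is at least that of $G$. Therefore
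$$w\text{ is nonincreasing until adoption.} \tag{11}$$
Call a period up to and including adoption an *attempt* if signal $G$ leads to action $G$. An attempt requires
$$(\alpha+\varepsilon_G)w\ge\varepsilon_G,\qquad\text{equivalently}\qquad \alpha w\ge\varepsilon_G(1-w). \tag{12}$$
In the symmetric case, this says $\lambda\ge M$. Adoption reveals the signal, so $G$ is then a most likely option under the public belief.

### B.2 Proof of Theorem 3: Front-runner bound

Let $f(w)=2w/(1+w)$ in the symmetric case, and $f(w)=2w-w^2$ in the setting of (C). Both functions are increasing and concave on $[0,1]$, with $f(1)=1$.

Fix a rival $B$. Define
$$Z=\min\{\mu_G/\mu_B,\ f(w)\}$$
before adoption, and $Z=1$ from adoption onward. We claim that $Z$ is a $\mathbb P_B$-supermartingale. Primes denote values after one more action, starting before adoption.

We always have $Z'\le\mu'_G/\mu'_B$, and this likelihood ratio is a $\mathbb P_B$-supermartingale. Hence $\mathbb E_BZ'\le\mu_G/\mu_B$. It remains to show that $\mathbb E_BZ'\le f(w)$.

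By (11), every action other than $G$ gives $Z'\le f(w)$. So we may assume that the period is an attempt with $\varepsilon_G>0$. Under $\mathbb P_B$, adoption then has probability $\varepsilon_G$. Let $a\in\{B,F\}$ be the action that follows signal $B$. It has probability $\alpha+e_a$. Writing $Z'_a$ for the resulting value, it suffices to prove
$$(\alpha+e_a)\big(f(w)-Z'_a\big)\ge\varepsilon_G\big(1-f(w)\big). \tag{13}$$

*Case 1: $a=F$.* Since $G\notin A_F$, we have $w'\le we_a/(\alpha+e_a)$. Using concavity, then (12), then concavity again,
$$(\alpha+e_a)\big(f(w)-f(w')\big)\ge\alpha w\,\frac{df}{dw}(w)\ge\varepsilon_G(1-w)\,\frac{df}{dw}(w)\ge\varepsilon_G\big(1-f(w)\big).$$
As $Z'_a\le f(w')$, this gives (13).

*Case 2: $a=B\ne F$.* The action reveals the signal and makes $B$ a front-runner. Hence $Z'_a\le\mu'_G/\mu'_B=w'\le w$.

In the symmetric case, $e_a=\varepsilon_G$ and $f(w)-w=w(1-f(w))$. So (13) follows from the first form of (12). In the setting of (C), the second form gives
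$$\alpha\big(f(w)-w\big)=\alpha w(1-w)\ge\varepsilon_G(1-w)^2=\varepsilon_G\big(1-f(w)\big).$$

This proves the claim. Thus $\mathbb P_B(\mathcal A)$ is at most the initial value of $Z$, which proves (A).

Now sum over states at the prior, using $\mathbb P_F(\mathcal A)\le\mu_G/\mu_F$:
$$\mathbb P(\mathcal A)\le2\mu_G+(1-\mu_G-\mu_F)f(w)\le f(w).$$
The last step holds because $2\mu_G=(\mu_G+\mu_F)\frac{2w}{1+w}\le(\mu_G+\mu_F)f(w)$. This proves (C) and the upper bound in (B).

For the lower bound, fix $\epsilon>0$. The *greedy policy* uses $\lambda=(1+\epsilon)M$, with the current $M$, until adoption, and uses $\lambda=1$ afterwards. Under $\mathbb P_G$, each attempt succeeds with probability at least $1/n$, so adoption is certain.

At adoption, $G$ leads its closest rival by exactly the factor $1+\epsilon$. All later agents therefore choose $G$, and $\mathbb P(\omega=G\mid\mathcal A)\le\frac{1+\epsilon}{2+\epsilon}$. It follows that $S\ge\frac{2+\epsilon}{1+\epsilon}\mu_G$. Let $\epsilon\to0$.

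Finally, fix $M$ and let the prior mass outside $\{G,F\}$ tend to zero. Then $2\mu_G\to2/(M+1)$, so the bound is sharp. ∎

### B.3 Proof of Theorem 4: Price of symmetry

**Preliminaries** Write $\rho_B=\mu_B/\mu_G$.

**Lemma 10.** *For every policy, every rival $B$ and every $m\ge1$,*
$$\mathbb P_B(\mathcal A)\le1-\Big(\frac{M+n-2}{M+n-1}\Big)^m+\frac1{\rho_B}\Big(\frac{n-1}{M+n-1}\Big)^m. \tag{14}$$
*Consequently,*
$$\frac{\mathbb P(\mathcal A)}{\mu_G}\le1+\sum_{B\ne G}\frac{\rho_B+n-1}{M+n-1}=n-\sum_{B\ne G}\frac{M-\rho_B}{M+n-1}. \tag{15}$$

*Proof.* By (11) and (12), every attempt has $\lambda$ at least the initial $M$. Conditional on the past, it succeeds under $\mathbb P_B$ with probability at most $\frac1{M+n-1}$. It fails under $\mathbb P_G$ with probability at most $\frac{n-1}{M+n-1}$.

The first two terms of (14) therefore bound the probability of adoption within $m$ attempts. Let $\mathcal A'$ be adoption at a later attempt. Since $G$ is at least as likely as $B$ at adoption, $\rho_B\mathbb P_B(\mathcal A')\le\mathbb P_G(\mathcal A')$. This gives the last term. Taking $m=1$ and summing over states gives (15). ∎

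**Proof of (B) and (C).** We have $\bar S\le n\mu_G$ and $S\ge2\mu_G$, so the ratio is at most $n/2$.

Give one rival weight $M$ and every other option weight $1$. Then $\bar S=n/(M+n-1)$, while $S\le2/(M+1)$. Letting $M\to\infty$ proves (B), and $M=\sqrt n$ proves (C).

**Proof of (A).** We always have $\mathbb P_B(\mathcal A)\le\min(1,1/\rho_B)$. Weighted by the prior and added to $\mu_G$, these bounds sum to $\bar S$.

If some $\rho_B\le1$, then (14) improves its bound strictly for large $m$, because $M>1$. If some $\rho_B\in(1,M)$, then (14) does so for $m=1$. Both improvements are uniform over policies.

It remains to treat the prior at which every $\rho_B$ equals $M_0>1$. There $\bar S=n\mu_G$. Put $\zeta=\frac{M_0-1}{M_0+n-1}$.

Condition on the history at the first attempt, including its precision. The belief still has full support, since precision $1$ would have been an attempt. Let $M\ge M_0$ and $\rho_B$ denote the current odds. Let $H$ be the conditional probability of adoption divided by the current probability of $G$. We claim that
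$$H\le n-\frac{\zeta}{M+n-1}. \tag{16}$$

If some $\rho_B\le1$, then (15) gives $H\le n-\zeta$. If $\lambda=\infty$, then $H=1$. In both cases (16) holds.

Otherwise $\lambda\rho_B\ge M$ for every rival, so the agent follows every signal. By Bayes' rule, $H=\mathbb E_GH'$, where $H'$ is the same ratio after her action. There are three kinds of signal.

- Signal $G$ has $\mathbb P_G$-probability $\frac{\lambda}{\lambda+n-1}$. It gives $H'=1+\sum_B\rho_B/\lambda\le n-\frac{\lambda-M}{\lambda}$.
- Signal $F$ has $\mathbb P_G$-probability $\frac1{\lambda+n-1}$. It raises $M$ to $\lambda M$. Since $n\ge3$, another rival has odds at most $M$. So (15) gives $H'\le n-\frac{(\lambda-1)M}{\lambda M+n-1}\le n-\zeta$.
- Every other signal gives $H'\le n$.

Thus $n-H\ge\frac{\lambda-M+\zeta}{\lambda+n-1}\ge\frac\zeta{M+n-1}$, which proves (16).

Set $H=0$ if no attempt occurs. At the prior, $\mathbb P(\mathcal A)/\mu_G=\mathbb E_GH$. The sum $\sum_B\rho_B$ is a nonnegative $\mathbb P_G$-supermartingale that starts below $nM_0$. So with $\mathbb P_G$-probability at least $1/2$, the current $M$ never exceeds $2nM_0$. By (16), every policy satisfies
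$$\frac{\mathbb P(\mathcal A)}{\mu_G}\le n-\frac{\zeta}{2n(2M_0+1)}.\qquad∎$$

### B.4 Proof of Theorem 5: Long shots

For small $\mu_G$ we have $\bar S=n\mu_G$. Also $M\to\infty$ and $\sum_B\rho_B/M=1/\max_B\nu_B$. So (15) gives $\limsup S/\mu_G\le1+1/\max_B\nu_B$.

For the matching lower bound, use the greedy policy. It succeeds surely in state $G$. In each rival state, its first attempt succeeds with probability $1/((1+\epsilon)M+n-1)$. Letting $\epsilon\to0$,
$$\frac S{\mu_G}\ge1+\frac{\sum_B\rho_B}{M+n-1}\to1+\frac1{\max_B\nu_B}.$$

Now let signals be public. We still have $S^{\rm pub}\le\bar S$. For the lower bound, use two stages.

*Stage 1: tie the rivals.* While the rivals are not all equally likely, choose
$$\lambda=\max_{B\neq G}\mu_B\Big/\min_{B\neq G}\mu_B.$$
Signal $G$ leaves this ratio unchanged, so a signal naming a rival eventually arrives. Under $\mathbb P_G$, it is uniform over the rivals. If it names a least likely rival, that rival joins those tied at the top.

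From any belief, the stage therefore ends within $n-2$ rival signals with probability at least $(n-1)^{-(n-2)}$. Hence it ends $\mathbb P_G$-almost surely.

The precisions used depend only on $\nu$ and the signals. So the rivals' final common odds against $G$ are $\rho=Y(1-\mu_G)/\mu_G$. Here $\mu_G$ is the prior, and $Y\in(0,\infty)$ has a $\mathbb P_G$-law that does not depend on $\mu_G$.

*Stage 2: overtake them together.* If $\rho>1$, use $\lambda=(1+\epsilon)\rho$. Let $\mathcal C$ be the event that this step is taken and yields signal $G$. On $\mathcal C$, the posterior is proportional to $(1+\epsilon,1,\dots,1)$, and using $\lambda=1$ afterwards sustains a cascade on $G$.

As $\mu_G\to0$, we have $\rho\to\infty$ in $\mathbb P_G$-probability, so $\mathbb P_G(\mathcal C)\to1$. By Bayes' rule,
$$\frac{S^{\rm pub}}{\mu_G}\ge\frac{\mathbb P(\mathcal C)}{\mu_G}=\frac{n+\epsilon}{1+\epsilon}\,\mathbb P_G(\mathcal C)\to\frac{n+\epsilon}{1+\epsilon}.$$
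Letting $\epsilon\to0$ completes the proof. ∎
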